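# The exact sample size of locally private confidence sets and tests at high confidence

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many users are needed for inference from i.i.d. data under $\varepsilon$-local differential privacy (LDP), to first order as the error probability $\alpha$ tends to zero with $\varepsilon$ and the problem fixed. For every null hypothesis $\mathcal N$ on any measurable space and every alternative $P$, the best sequential test uses $(1+o(1))\log(1/\alpha)/K$ users in expectation, where $K=\sup_Q\inf_{P_0\in\mathcal N}D(QP\|QP_0)$ and $Q$ ranges over mechanisms for one user. The result covers fully interactive protocols and needs no convexity, compactness or domination. Without privacy, the corresponding formula is false. Moreover, every family of fully interactive tests is matched to first order, at all $P$ simultaneously, by tests that adapt their mechanism only once.

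For the mean of a $[0,1]^d$-valued vector in any norm, we construct a confidence sequence that reaches a prescribed radius with the first-order optimal number of users under every distribution. The same holds for every weakly continuous parameter on a compact metric sample space, apart from countably many radii for each distribution. Without the one adaptation, the cost for means can grow by a factor of order $d$.

## 1 Introduction

An analyst working under local privacy makes two decisions: how each user should randomize their data, and what to conclude from the randomized messages. A confidence set can use its messages perfectly and still be wasteful, because the first decision was poor.

Suppose that a company monitors several bounded usage metrics and wants to stop once their means are known to a given precision. Waudby-Smith, Wu and Ramdas [25] solve the validity problem for one metric. They privatize it by nonparametric randomized response (NPRR) and give confidence sequences for its mean. They tune NPRR by a heuristic when adapting to the variance, and they leave vector means, two-sample testing and independence testing open. Behind these questions is a common one. Among all private protocols, what is the least number of users that supports a given conclusion, and can it be attained without knowing the distribution? We answer this question in the limit of high confidence.

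### 1.1 Background I: Mechanisms and Protocols

Fix $\varepsilon\in(0,\infty)$ and write
$$\theta=e^\varepsilon-1,\qquad r=\frac{\theta}{\theta+2},\qquad L=\log(1/\alpha).$$
Users hold data $X_1,X_2,\dots$ in a measurable space $\mathcal X$. The data are i.i.d. unless we say otherwise. We write $Pf=\int f\,dP$ and use $D$ for relative entropy.

A *mechanism* is a Markov kernel $Q$ from $\mathcal X$ to a standard Borel space such that $Q(A\mid x)\le e^\varepsilon Q(A\mid x')$ for all $A,x,x'$. Its output law under $P$ is $QP$. It is *finite* if it has finitely many outputs. For example, *one-bit NPRR applied to* $f:\mathcal X\to[0,1]$ releases a Bernoulli variable with mean $(1-r)/2+rf(x)$.

A *protocol* starts with public randomness $Z_0$. After each history $h=(Z_0,\dots,Z_{s-1})$, it either halts or selects a user, who may have spoken before. That user sends a message $Z_s$ in a standard Borel space. The message has density $q_s(z\mid x,h)$ with respect to a probability kernel that does not depend on the user's datum $x$. All these objects are measurable.

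Let $\ell_i(x,h)$ be the product of the densities of user $i$'s messages in $h$. The protocol is $\varepsilon$-LDP if
$$\ell_i(x,h)\le e^\varepsilon\ell_i(x',h)\qquad\text{for all }i,x,x',h.\tag{1}$$
This is the *fully interactive* model [6, 12], written with densities. It contains the sequentially interactive model of [25], in which each user speaks once. All protocols below satisfy (1).

The cost $N$ is the number of distinct users who speak, with $N=\infty$ if the protocol never halts. In a *one-stage* protocol, users speak once, in order, through mechanisms that do not depend on other users' messages. In a *two-stage* protocol, the mechanism for the remaining users may depend on the messages of an initial batch. Both kinds may halt at a data-dependent time.

### 1.2 Background II: Confidence Sequences and Sequential Tests

A $(1-\alpha)$-*confidence sequence* (CS) for a parameter $\psi(P)$ is a sequence of sets $\bar C_t$ that all contain $\psi(P)$ with probability at least $1-\alpha$. We measure its efficiency by the expected number of users needed before it fits in a ball of radius $w$.

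A level-$\alpha$ *sequential test* of a set $\mathcal N$ of distributions is a protocol that halts, and thereby rejects, with probability at most $\alpha$ under every $P_0\in\mathcal N$.

Both tasks amount to ruling out a set of distributions. Given nonempty sets $(\mathcal N_a)$, consider a protocol that names an index $a$ when it halts. We call it *$\alpha$-valid* if, under every $P_0$, the probability of naming an $a$ with $P_0\in\mathcal N_a$ is at most $\alpha$.

### 1.3 Contributions and Outline

Our results concern three things.

**(a) Mechanisms.** We show that finite mechanisms approximate the optimal rate uniformly over an arbitrary null, and we give a two-stage protocol that learns which mechanism to use (Section 2).

**(b) Tests.** We find the first-order optimal cost as $\alpha\to0$ for any finite collection of arbitrary hypotheses. We prove that two stages match full interaction in this limit. For weakly closed hypotheses on a compact metric space, one family of protocols is optimal at every distribution (Sections 3.1 and 3.2).

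**(c) Confidence sequences.** For bounded vector means, we give a CS that is valid at every sample size and reaches a prescribed radius at the first-order optimal cost. We extend it to weakly continuous parameters on compact metric spaces, with countably many exceptional radii for each distribution (Section 3.3).

Section 4 evaluates the rate in examples and shows that one stage is not enough. Section 5 characterizes the hypotheses that can be tested privately at all. Proofs are in the appendices.

### 1.4 Related Work

Minimax and local minimax rates under LDP are studied in [5, 6, 7]. Exact results include the efficiency bound for regular parametric models [23] and the variance-optimal randomizer for the Euclidean ball [1].

For testing, exact optimization of the mechanism has been studied for two simple hypotheses [14, 9] and for finitely many [21]. Saha and Ramdas [22] find the growth-optimal binary-output mechanism for composite hypotheses that have a least favorable pair. Joseph, Mao, Neel and Roth [12] show that full interaction does not improve the order of the sample size for simple hypotheses or for convex compact ones. For other tasks at a fixed error probability, it can save an exponential factor [13].

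Max–min rates go back to Chernoff's sequential design of experiments [3], and attaining them in two stages goes back to Kiefer and Sacks [16]. See also [8], and [4] for problems with several correct answers. Our protocol follows this tradition, with a stopping rule based on Hoeffding's test [11] and the reverse information projection [10]. Extracting a one-user channel from a transcript is familiar from information complexity [2]. The new ingredients are Theorem 1, which removes all regularity conditions on the hypotheses, and Theorem 3, which handles full interaction, random stopping and several correct answers together.

Without privacy, efficient intervals for bounded means at vanishing $\alpha$ are studied in [17]. Ram and Ramdas [18, 19] show that $\inf_{P_0}D(P\|P_0)$ is the optimal growth rate for weakly compact nulls but not for general ones. Ramdas [20] characterizes nonprivate sequential testability.

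## 2 Choosing the Mechanism

For a distribution $P$ and a nonempty set $\mathcal N$ of distributions, define
$$K(P,\mathcal N)=\sup_Q\ \inf_{P_0\in\mathcal N}D(QP\|QP_0)\in[0,\varepsilon].\tag{2}$$
We write $K_{\mathcal Q}$ when the supremum is restricted to a family $\mathcal Q$ of mechanisms.

It is not obvious that (2) can be attained. Suppose that the data are observed directly, $P$ is uniform on $[0,1]$, and $\mathcal N$ contains all finitely supported laws. Then $\inf_{P_0}D(P\|P_0)=\infty$, yet no test has power above its level. Indeed, $n$ draws from the empirical law of a much larger sample from $P$ are nearly indistinguishable from $n$ draws from $P$.

This difficulty disappears when there are finitely many outputs. Under privacy, we can always reduce to that case.

**Theorem 1 (Finitely many outputs suffice).** *Every mechanism $Q$ determines a countable family of finite mechanisms with the following property. For every $P$ and $\delta>0$, some member $Q'$ satisfies*
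$$D(Q'P\|Q'P_0)\ \ge\ D(QP\|QP_0)-\delta\qquad\text{for all distributions }P_0.$$

Merging outputs of $Q$ does not achieve this. Let $\mathcal X=\{0,1,2,\dots\}$, and let $Q(\cdot\mid0)$ be uniform on $[0,1]$. For $x\ge1$, let $Q(\cdot\mid x)$ have density $1+r\xi_x$, where $\xi_x$ is the $x$th Rademacher function. Then $D(Q\delta_0\|Q\delta_x)$ is a positive constant, but after any finite merging it tends to zero as $x\to\infty$. The proof in Appendix A.2 changes the mechanism on such oscillating inputs. It aligns their oscillations, which increases the divergence up to a uniformly small error.

**Learning the mechanism.** Let $\mathcal Q=\{Q_1,Q_2,\dots\}$ be finite mechanisms, where $Q_j$ has $k_j$ outputs of positive probability. Let $(\mathcal N_a)$ be any family of nonempty sets. For a probability vector $p$ on the outputs of $Q_j$ and an integer $s\ge1$, put
$$\kappa_j(p)=\sup_a\inf_{P_0\in\mathcal N_a}D(p\|Q_jP_0),\qquad \beta_j(s)=L+(k_j+1)\log(s+1)+\log\big(j(j+1)\big).$$

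> **Algorithm 1** (with integer parameters $J\ge2$ and $n_J\ge1$).
>
> *Stage 1.* For each $j\le J$, apply $Q_j$ to $n_J$ new users and evaluate $\kappa_j$ at the empirical law of their messages. Let $\hat\jmath$ be an index with the largest value.
>
> *Stage 2.* Each new user independently draws an index $j\ge1$ with probability
> $$\pi_j=(1-1/J)\,\mathbf 1\{j=\hat\jmath\}+\frac1{Jj(j+1)},$$
> and releases $j$ together with an output of $Q_j$. Let $s_j$ and $\hat p_j$ be the number and the empirical law of the Stage 2 outputs with index $j$.
>
> *Halting.* Halt when $s_j\kappa_j(\hat p_j)>\beta_j(s_j)$ for some $j$. Name an $a$ such that $s_j\inf_{P_0\in\mathcal N_a}D(\hat p_j\|Q_jP_0)>\beta_j(s_j)$.

**Proposition 2 (Guarantees for Algorithm 1).**

*(a) Suppose that the conditional law of each $X_t$ given its predecessors lies in a convex set $\mathcal H$. With probability at least $1-\alpha$, even if Stage 2 runs forever,*
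$$s_j\inf_{P_0\in\mathcal H}D(\hat p_j\|Q_jP_0)\le\beta_j(s_j)\quad\text{for all $j$ with $s_j\ge1$}\tag{3}$$
*holds at all times. Taking $\mathcal H$ to be a singleton shows that the algorithm is $\alpha$-valid.*

*(b) The parameters can be chosen, depending on $\alpha$ but not on $P$, so that the following holds. Whenever $\kappa^\star:=\sup_aK_{\mathcal Q}(P,\mathcal N_a)>0$, we have $\mathbb E_PN<\infty$ and*
$$\limsup_{\alpha\to0}\frac{\mathbb E_PN}{L}\le\frac1{\kappa^\star}.$$

The proof is in Appendix A.3.

## 3 Optimal Private Tests and Confidence Sequences

### 3.1 How Much Evidence Can a Protocol Collect?

All of our lower bounds for interactive protocols come from one inequality. Put $C=\varepsilon(e^\varepsilon+1)+\theta$.

**Theorem 3 (Evidence per user).** *Every protocol determines a countable family $\mathcal Q$ of finite mechanisms with the following property. Let $P$ satisfy $n:=\mathbb E_PN<\infty$, and let $\mathcal N$ be nonempty. Let $A$ be a measurable set of halted transcripts with $\mathbb P_{P_0}(A)\le\alpha$ for all $P_0\in\mathcal N$. Then*
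$$\mathbb P_P(A)\log\frac{\mathbb P_P(A)}{\alpha}\ \le\ K_{\mathcal Q}(P,\mathcal N)\,\mathbb E_P[N\mathbf 1_A]+C\sqrt n.\tag{4}$$
*If $A$ contains all halted transcripts, the term $C\sqrt n$ can be omitted.*

The leading term counts only the users spent on the event $A$. This matters for confidence sets, since many different balls are correct answers and a protocol may choose among them at random. Restricting a protocol to $A$ does not give a mechanism. Appendix A.4 shows that it can be completed to one at a cost of order $\sqrt n$.

Suppose that $A_1,\dots,A_M$ partition the halted transcripts, and that $A_a$ has probability at most $\alpha$ throughout $\mathcal N_a$. Summing (4), and bounding the entropy of the partition by $\log M$, gives
$$L-\log M\ \le\ n\max_aK_{\mathcal Q}(P,\mathcal N_a)+MC\sqrt n.\tag{5}$$

### 3.2 Tests of Arbitrary Hypotheses

**Theorem 4 (Exact first-order cost).** *Let $\mathcal N_1,\dots,\mathcal N_M$ be arbitrary nonempty sets of distributions on any measurable space. Let $n_\alpha(P)$ be the infimum of $\mathbb E_PN$ over all $\alpha$-valid fully interactive protocols.*

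*(a) For every $P$, with the convention $1/0=\infty$,*
$$\lim_{\alpha\to0}\frac{n_\alpha(P)}{\log(1/\alpha)}=\frac1{\max_aK(P,\mathcal N_a)}.\tag{6}$$
*If $M=1$, then $n_\alpha(P)\ge L/K(P,\mathcal N_1)$ for every $\alpha\in(0,1)$.*

*(b) Given any family of $\alpha$-valid protocols with costs $N_\alpha$, there is a family of $\alpha$-valid two-stage protocols whose costs $N'_\alpha$ satisfy*
$$\limsup_{\alpha\to0}\frac{\mathbb E_PN'_\alpha}{L}\le\limsup_{\alpha\to0}\frac{\mathbb E_PN_\alpha}{L}\qquad\text{for every }P.$$

*(c) If $\mathcal X$ is a compact metric space and each $\mathcal N_a$ is weakly closed, then one family of $\alpha$-valid two-stage protocols attains (6) at every $P$.*

The proof is in Appendix A.5. Part (c) gives first-order optimal tests of independence on compact metric spaces, since the product measures form a closed, though nonconvex, set. Taking one coordinate to be a treatment label gives two-sample tests in which both label and outcome are private. Section 5 shows that (c) fails for general nulls.

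**Remark (The role of interaction).** Part (b) is consistent with the exponential separation in [13], where the problem grows while $\alpha$ stays fixed. For a fixed problem, any advantage of full interaction over two stages is $o(L)$.

### 3.3 Confidence Sequences

Let $\psi$ map distributions into a compact metric space $(\Psi,\rho)$. Fix a radius $w$ with $0<w<\inf_c\sup_P\rho(\psi(P),c)$, so that no ball of radius $w$ is correct for every distribution. Define
$$\mathcal N(c,w)=\{P_0:\rho(\psi(P_0),c)>w\},\qquad K^\star(P,w)=\sup_{c\in\Psi}K\big(P,\mathcal N(c,w)\big).$$
The function $K^\star(P,\cdot)$ is nondecreasing. We denote its one-sided limits by $K^\star(P,w\pm)$.

An *$(\alpha,w)$-protocol* outputs a center $\hat c\in\Psi$ when it halts. Under every $P_0$, the probability that it halts with $\rho(\psi(P_0),\hat c)>w$ must be at most $\alpha$. A CS that is stopped once it fits in a ball of radius $w$ is an example.

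To build a CS, run Algorithm 1 and set
$$\bar C_t=\big\{y\in\Psi:\ \text{(3) holds after user $t$ with }\mathcal H=\psi^{-1}(y)\big\}.\tag{7}$$

**Theorem 5 (Optimal confidence sequences).**

*(a) For any $\mathcal X$ and $\psi$, every family of fully interactive $(\alpha,w)$-protocols satisfies*
$$\liminf_{\alpha\to0}\frac{\mathbb E_PN}{L}\ge\frac1{K^\star(P,w+)}\qquad\text{for every }P.$$

*(b) Let $\mathcal X$ be a compact metric space and let $\psi$ be weakly continuous. Algorithm 1 can be configured, using $\alpha$ and $w$ but not $P$, so that (7) is a $(1-\alpha)$-CS, $\bar C_N$ lies in a ball of radius $w$, and*
$$\limsup_{\alpha\to0}\frac{\mathbb E_PN}{L}\le\frac1{K^\star(P,w-)}<\infty\qquad\text{for every }P.$$
*For each $P$, the bounds in (a) and (b) agree for all but countably many $w$.*

*(c) Let $\mathcal X=[0,1]^d$, let $\psi$ be the mean, and let $\Psi\subset\mathbb R^d$ be a compact set containing $\mathcal X$, with the distance given by any norm. Then $K^\star(P,w+)=K^\star(P,w)$, and the protocol in (b) satisfies*
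$$\lim_{\alpha\to0}\frac{\mathbb E_PN}{\log(1/\alpha)}=\frac1{K^\star(P,w)}$$
*for every $P$ and every radius $w$ as above. Moreover, (7) remains a $(1-\alpha)$-CS for $\mu$ whenever $\mathbb E[X_t\mid X_1,\dots,X_{t-1}]=\mu$ for all $t$.*

The proof is in Appendix A.6. The coverage condition in (c) includes the model of [25], where the data are independent with a common mean. The lower bound applies even to procedures that are valid only for i.i.d. data, so the wider validity costs nothing to first order. Part (b) also covers variances and covariance matrices of bounded data.

**Remark (Relation to NPRR).** NPRR rounds its input stochastically to a grid and then applies randomized response. On $[0,1]^d$, the mechanisms $Q_j$ above can all be taken to be coordinatewise stochastic rounding followed by an $\varepsilon$-LDP matrix (Lemma 10). Thus the first step of NPRR can be kept in every dimension. It is the grid size and the matrix that are learned.

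## 4 Illustration: Means of Bounded Vectors

Rescale the cube to $[-1,1]^d$, use the sup norm, and let $0<w<1$. Write $\mathrm{kl}$ for the relative entropy between Bernoulli laws.

**Proposition 6 (Two instances).**

*(a) If $P=\delta_0$, then $K^\star(P,w)=\mathrm{kl}\big(\frac{1-r}2,\frac{1-r}2+rw\big)$ for every $d$.*

*(b) If $P$ is uniform on $\{-1,1\}^d$, then $\dfrac{r^2w^2}{2d}\le K^\star(P,w)\le\dfrac{\theta^2w^2}{8d}$.*

As $\varepsilon\to0$, these rates are asymptotic to $\varepsilon^2w^2/2$ and $\varepsilon^2w^2/(8d)$. The leading cost of the CS in Theorem 5 is therefore independent of $d$ at one distribution and linear in $d$ at another.

The optimal mechanism in (a) is one-bit NPRR applied to $\|x\|_\infty$. Even when $d=1$, applying it to the rescaled datum $(1+x)/2$ gives only a quarter of the optimal rate as $\varepsilon\to0$.

The next result shows that the adaptation in Algorithm 1 is necessary. For $y\in\{-1,1\}^d$, let $P_y$ have independent coordinates, the $j$th uniform on $\{0,y_j\}$.

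**Proposition 7 (One stage can cost a factor of order $d$).** *Let $w=2/3$. Then $K^\star(P_y,w)\ge r^2/18$ for every $y$. However, for $\alpha\le1/4$, every one-stage $(\alpha,w)$-protocol satisfies*
$$\max_y\mathbb E_{P_y}N\ \ge\ \frac{d}{9\theta^2}\log\frac1{4\alpha}.$$

Both propositions are proved in Appendix B.

## 5 Additional Results & Summary

Theorem 3 has two further consequences, also proved in Appendix B. Both hold on any measurable space and for any nonempty null $\mathcal N$.

**Corollary 8 (Which hypotheses are privately testable).** *For a set $\mathcal P_1$ of alternatives, the following are equivalent.*

1. *For some $\alpha\in(0,1)$, a fully interactive level-$\alpha$ test of $\mathcal N$ has power greater than $\alpha$ at every $P\in\mathcal P_1$.*
2. *There are measurable sets $B_1,B_2,\dots$ such that each $P\in\mathcal P_1$ satisfies $\inf_{P_0\in\mathcal N}\max_{j\le k}|P(B_j)-P_0(B_j)|>0$ for some $k$.*
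3. *For every $\alpha\in(0,1)$, a two-stage level-$\alpha$ test of $\mathcal N$ has finite expected cost at every $P\in\mathcal P_1$.*

Condition 2 does not involve $\varepsilon$. It is a qualitative counterpart of the equivalence between LDP and statistical queries [15]. Two examples on $[0,1)$ show that it is a real restriction.

- Let $P$ be uniform, and let $\mathcal N$ contain the uniform laws on all shifted grids $\{a+i/k \bmod 1:0\le i<k\}$. Two raw observations decide the problem without error, by checking whether their difference is rational. But the frequency of any Borel set on a randomly shifted grid converges in $L^2$ to its length as $k\to\infty$. Condition 2 fails, so no private test has power above its level.
- Let $\mathcal N$ contain all nonatomic laws. Then $K(\delta_x,\mathcal N)>0$ for every $x$. Given $B_1,B_2,\dots$, however, all but countably many $x$ lie, for every $k$, in an uncountable cell of the partition generated by $B_1,\dots,B_k$. Each such cell carries a nonatomic law. So no single test works against all point masses, and Theorem 4(c) fails for this null.

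Recall that an *e-process* for $\mathcal N$ is a nonnegative adapted process that is bounded, under each $P_0\in\mathcal N$, by a nonnegative supermartingale with initial value at most one.

**Corollary 9 (Optimal growth of evidence).** *If user $t$ speaks only at time $t$, then every e-process for $\mathcal N$ computed from the messages satisfies $\limsup_t t^{-1}\log E_t\le K(P,\mathcal N)$ almost surely under $P$. For every $P$ and $\delta>0$, some e-process based on a single finite mechanism satisfies $\liminf_t t^{-1}\log E_t\ge K(P,\mathcal N)-\delta$ almost surely under $P$.*

In summary, the one-user quantity (2) determines the cost of locally private tests and confidence sets at high confidence. Our coverage guarantees and the bounds (4) and (5) hold at every $\alpha$. The matching upper bounds are asymptotic, and we do not claim that their remainders are uniform in $P$ or $d$. Algorithm 1 searches a growing list of mechanisms and is not designed to be computationally efficient. Explicit remainders, efficient implementations, and optimality under drifting distributions remain open.

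## A Proofs of main results

### A.1 Prelude: base measures and continuity

**Base measures.** Every mechanism $Q$ has a measure $\nu$ of mass at most one such that
$$\nu\le Q(\cdot\mid x)\le e^\varepsilon\nu\qquad\text{for all }x.$$
To construct it, take the essential infimum of the densities of $Q(\cdot\mid x)$ with respect to $Q(\cdot\mid x^\circ)$, for a fixed $x^\circ$. The upper bound holds because an essential infimum is the infimum of a countable subfamily.

Let $\Pi_k$ be increasingly fine finite partitions that generate the output $\sigma$-field. We ignore their $\nu$-null cells. For $B\in\Pi_k$, define $g_k(B,x)\in[0,1]$ by
$$Q(B\mid x)=(1+\theta g_k(B,x))\,\nu(B).$$
Regard $g_k$ as a function of the output $z$, and put $g=\limsup_kg_k$. Then $g$ is jointly measurable. By martingale convergence, $Q(\cdot\mid x)$ has $\nu$-density $1+\theta g(z,x)$, and $g_k(\cdot,x)\to g(\cdot,x)$ in $L^1(\nu)$ for every $x$.

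**Continuity.** Write $\Phi(a,b)=\int a\log(a/b)$ for nonnegative integrable functions, not necessarily normalized. On the convex cone $e^{-\varepsilon}b\le a\le e^\varepsilon b$, both partial derivatives of $a\log(a/b)$ are at most $e^\varepsilon$ in absolute value. For pairs with values in this cone, it follows that
$$|\Phi(a,b)-\Phi(a',b')|\le e^\varepsilon\big(\|a-a'\|_1+\|b-b'\|_1\big).\tag{8}$$
In particular, for all $P$ and $P_0$,
$$|D(QP\|QP_0)-D(Q'P\|Q'P_0)|\le2e^\varepsilon\sup_x\|Q(\cdot\mid x)-Q'(\cdot\mid x)\|_1.\tag{9}$$

We also use Ville's inequality [24]: a nonnegative supermartingale starting at one ever reaches a level $u$ with probability at most $1/u$.

### A.2 Proof of Theorem 1

**Step 1: The family.** Fix integers $k,m\ge1$, and let
$$H=\{x:\|g(\cdot,x)-g_k(\cdot,x)\|_{L^1(\nu)}\le1/m\}.$$
Define a mechanism $\tilde Q$ with output $(B,u)\in\Pi_k\times[0,1]$ and density $1+\theta\tilde g$ with respect to $\nu(B)\,du$, where
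$$\tilde g(B,u,x)=\begin{cases}g_k(B,x),&x\in H,\\ \mathbf 1\{u<g_k(B,x)\},&x\notin H.\end{cases}$$
This density lies in $[1,e^\varepsilon]$ and integrates to one.

Let $Q'$ report $B$ and which of $m$ equal subintervals contains $u$. We identify $Q'$ with its piecewise constant density, which is within $\theta/m$ of that of $\tilde Q$ in $L^1$ for every $x$. The pairs $(k,m)$ index a countable family of finite mechanisms.

Given $P$ and $m$, choose $k$ so that $P(H^c)\le1/m$. This is possible because every $x$ belongs to $H$ for all large $k$.

**Step 2: Alignment increases the spread.** Fix any $P_0$ and define
$$a(B)=1+\theta\int_Hg_k(B,x)\,dP_0,\qquad b(z)=\int_{H^c}g(z,x)\,dP_0,\qquad \tilde b(B,u)=\int_{H^c}\tilde g(B,u,x)\,dP_0.$$
Fix $B$, let $z\sim\nu(\cdot\mid B)$, and let $u$ be uniform on $[0,1]$. Then $b(z)$ and $\tilde b(B,u)$ have the same mean.

For real $t$, let $F=\{b>t\}$ have probability $v$. For every $x\notin H$,
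$$\mathbb E[g(z,x)\mathbf 1_F]\le\min\{v,g_k(B,x)\}=\int_0^v\tilde g(B,u,x)\,du.$$
Integrating over $H^c$ against $P_0$ gives
$$\mathbb E(b-t)_+=\mathbb E[b\mathbf 1_F]-tv\le\int_0^v(\tilde b-t)\,du\le\mathbb E(\tilde b-t)_+.$$
A smooth convex function on $[0,1]$ is an affine function plus a nonnegative mixture of the functions $(\cdot-t)_+$. Hence its expectation is at least as large under $\tilde b$ as under $b$.

Apply this to $y\mapsto-\log(a(B)+\theta y)$. Multiply by $\nu(B)\bar p(B)$, where $\bar p(B)=1+\theta\int_Hg_k(B,x)\,dP$, and sum over $B$. We obtain
$$\Phi(\bar p,a+\theta b)\le\Phi(\bar p,a+\theta\tilde b).\tag{10}$$

**Step 3: The errors.** All functions in (10) take values in $[1,e^\varepsilon]$. In the respective $L^1$ norms:

- the densities of $QP$ and $Q'P$ are each within $2\theta/m$ of $\bar p$;
- the density of $QP_0$ is within $\theta/m$ of $a+\theta b$;
- the density of $Q'P_0$ is within $\theta/m$ of $a+\theta\tilde b$.

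By (8) and (10), $D(QP\|QP_0)\le D(Q'P\|Q'P_0)+6e^\varepsilon\theta/m$. Neither $Q'$ nor this error depends on $P_0$. Taking $m$ large proves the theorem. ∎

### A.3 Proof of Proposition 2

By privacy, the entries of $Q_jP_0$ are bounded below by a positive constant that depends only on $j$.

**Step 1: Coverage.** Fix $j$, an integer $s\ge1$, and a possible empirical law $p$ of $s$ outputs. Let $q^\star$ minimize $D(p\|q)$ over the closure of the convex set $\{Q_jP_0:P_0\in\mathcal H\}$. Differentiating along segments from $q^\star$ gives
$$\sum_zq(z)\frac{p(z)}{q^\star(z)}\le1\qquad\text{for every $q$ in that set}.$$
So the running product of $p(Z)/q^\star(Z)$ over Stage 2 outputs with index $j$ is a nonnegative supermartingale. If the first $s$ such outputs have empirical law $p$, the product reaches $\exp(sD(p\|q^\star))$.

By Ville's inequality, any triple $(j,s,p)$ that violates (3) occurs with probability at most $e^{-\beta_j(s)}$. There are at most $(s+1)^{k_j-1}$ choices of $p$. The probability of any violation is therefore at most
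$$\alpha\sum_{j\ge1}\frac1{j(j+1)}\sum_{s\ge1}\frac1{(s+1)^2}\le\alpha.$$

**Step 2: The cost of one mechanism.** The functions $p\mapsto D(p\|Q_jP_0)$ are uniformly bounded and uniformly equicontinuous, so $\kappa_j$ is uniformly continuous. Put $v_j=\kappa_j(Q_jP)\le\varepsilon$. For i.i.d. outputs with law $Q_jP$, let $T_j$ be the first sample size at which the halting inequality for $j$ holds.

Fix $\delta>0$ and suppose $v_j>2\delta$. Choose $C'$, depending only on $j$ and $\delta$, with $\beta_j(s)\le L+\delta s+C'$ for all $s$. For $s>(L+C')/(v_j-2\delta)$, the event $T_j>s$ forces $\kappa_j$ to be below $v_j-\delta$ at the empirical law of the first $s$ outputs. By Hoeffding's inequality, these probabilities have a sum that is bounded uniformly in $P$. Since $v_j\le\varepsilon$, we can absorb this sum into the numerator:
$$\mathbb E_PT_j\le\frac{L+C_{j,\delta}}{v_j-2\delta},\tag{11}$$
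where $C_{j,\delta}\ge0$ depends on neither $P$ nor $\alpha$.

**Step 3: The parameters.** Choose $n_J$ so that, under every $P$, all Stage 1 values are within $1/J$ of the corresponding $v_j$ with probability at least $1-J^{-2}$. Let $J$ be the largest integer $J\ge2$ with
$$Jn_J+\max_{j\le J}C_{j,1/J}\le\sqrt L,$$
and let $J=2$ if there is none. Then $J\to\infty$ as $\alpha\to0$, and $v^{(J)}:=\max_{j\le J}v_j\to\kappa^\star$.

Given Stage 1, the indices are independent of the successive outputs of each $Q_j$. So the expected cost of Stage 2 is at most $\mathbb E_PT_j/\pi_j$ for every $j$. Fix $j_0$ with $v_{j_0}>0$. Using $j=j_0$ shows that the expected cost is finite for every $\alpha$.

When Stage 1 is accurate, $v_{\hat\jmath}\ge v^{(J)}-2/J$. Use $j=\hat\jmath$ on that event and $j=j_0$ otherwise. For small $\alpha$, (11) gives
$$\mathbb E_PN\le\sqrt L+\frac{L+\sqrt L}{(1-1/J)(v^{(J)}-4/J)}+\frac{j_0(j_0+1)}{J}\,\mathbb E_PT_{j_0}.$$
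Since $\mathbb E_PT_{j_0}=O(L)$, the right side is $(1+o(1))L/\kappa^\star$. ∎

### A.4 Proof of Theorem 3

**Step 1: A separable family of mechanisms.** The halted transcripts form a standard Borel space $\mathcal T$. By (1), if $\ell_i(x,\tau)$ vanishes for one $x$, it vanishes for all $x$. Discard such transcripts. Divide each $\ell_i(x,\tau)$ by $\ell_i(x^\circ,\tau)$, so that $e^{-\varepsilon}\le\ell_i\le e^\varepsilon$. Let $\Lambda$ be the subprobability law on $\mathcal T$ when every user holds $x^\circ$. By Fubini's theorem, independent data $X_i\sim P_i$ give the transcript the $\Lambda$-density $\prod_iP_i\ell_i(\cdot,\tau)$.

Let $\Omega$ be the set of pairs $(i,\tau)$ such that user $i$ speaks in $\tau$. Equip it with the product $\lambda$ of counting measure and $\Lambda$. For nonnegative $f\in L^1(\lambda)$, let $Q_f(\cdot\mid x)$ have density $f(i,\tau)\ell_i(x,\tau)$ on $\Omega$, with the remaining mass placed on an extra symbol $*$. Let $\mathcal F$ be the set of $f$ for which this defines a mechanism.

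The set $\mathcal F$ is separable in $L^1(\lambda)$, and
$$\sup_x\|Q_f(\cdot\mid x)-Q_{f'}(\cdot\mid x)\|_1\le2e^\varepsilon\|f-f'\|_1.$$
Take a countable dense subset of $\mathcal F$, and let $\mathcal Q$ be the union of the corresponding families from Theorem 1. By (9), for all $P$, $\mathcal N$ and $f\in\mathcal F$,
$$\inf_{P_0\in\mathcal N}D(Q_fP\|Q_fP_0)\le K_{\mathcal Q}(P,\mathcal N).\tag{12}$$

**Step 2: The users' influences are orthogonal.** If $n=0$, the transcript does not depend on the data and (4) is immediate. Assume $0<n<\infty$, and put
$$R_i(x)=\frac{\ell_i(x,\tau)}{P\ell_i(\cdot,\tau)},\qquad S(x)=\sum_i(R_i(x)-1).$$
Then $|R_i(x)-1|\le\theta$, and $R_i(x)=1$ unless user $i$ speaks.

Replacing the data of one or two users by $x$ multiplies the probability of not halting within $s$ steps by at most $e^{2\varepsilon}$. So the protocol still halts almost surely. These halting probabilities are $\mathbb E_PR_i(x)$ and $\mathbb E_P[R_i(x)R_j(x)]$, and hence both equal one for $i\ne j$.

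It follows that the variables $R_i(x)-1$ are centered and orthogonal. Dominated convergence and Fatou's lemma give
$$\mathbb E_PS(x)=0,\qquad \mathbb E_PS(x)^2\le\theta^2n\qquad\text{for every }x.\tag{13}$$

**Step 3: Completing the event to a mechanism.** Put
$$n_A=\mathbb E_P[N\mathbf 1_A],\qquad c=n_A+(e^\varepsilon+1)\sqrt n,\qquad f(i,\tau)=\frac{\mathbf 1_A(\tau)}c\prod_{j\ne i}P\ell_j(\cdot,\tau).$$
The mass that $Q_f(\cdot\mid x)$ gives to $\Omega$ is $(n_A+\mathbb E_P[\mathbf 1_AS(x)])/c$. The mass of $*$ is therefore $u(x)/c$, where
$$u(x)=(e^\varepsilon+1)\sqrt n-\mathbb E_P[\mathbf 1_AS(x)].$$
By (13) and Cauchy–Schwarz, $|\mathbb E_P[\mathbf 1_AS(x)]|\le\theta\sqrt n$. Thus $2\sqrt n\le u(x)\le2e^\varepsilon\sqrt n$. Together with (1), this shows that $f\in\mathcal F$.

**Step 4: The divergence.** For $P_0\in\mathcal N$, direct substitution gives
$$c\,D(Q_fP\|Q_fP_0)=\mathbb E_P\Big[\mathbf 1_A\sum_i\log\frac{P\ell_i}{P_0\ell_i}\Big]+Pu\log\frac{Pu}{P_0u}.$$
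The sum is the log likelihood ratio of the transcript, and its absolute value is at most $\varepsilon N$. By Jensen's inequality, the first term is at least $\mathbb P_P(A)\log(\mathbb P_P(A)/\alpha)$.

Since $\int S(x)\,dP(x)=0$, we have $Pu=(e^\varepsilon+1)\sqrt n$. So the second term is at least $Pu-P_0u\ge-\theta\sqrt n$. Take the infimum over $P_0$, and use (12) and $K_{\mathcal Q}\le\varepsilon$. This gives (4).

If $A=\mathcal T$, take $c=n$ instead. By (13), the symbol $*$ then has mass zero and the error terms vanish. ∎

### A.5 Proof of Theorem 4

We first show that one countable family serves all closed nulls.

**Lemma 10.** *If $\mathcal X$ is a compact metric space, there is a countable family $\mathcal Q^\circ$ of finite mechanisms such that $K_{\mathcal Q^\circ}(P,\mathcal N)=K(P,\mathcal N)$ for all $P$ and all nonempty weakly closed $\mathcal N$. On $[0,1]^d$, its members can be taken to be stochastic rounding to a grid followed by a finite mechanism on that grid.*

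*Proof.* The set $\mathcal N$ is weakly compact. Let $\mathcal C$ be the set of functions $P_0\mapsto D(QP\|QP_0)$ on $\mathcal N$, where $Q$ is finite and continuous in $x$. These functions are continuous. The set $\mathcal C$ is convex, because choosing between mechanisms at random and revealing the choice averages their divergences.

Let $v=\sup_{h\in\mathcal C}\min h$. Then $\mathcal C$ is disjoint from the open convex set $\{h\in C(\mathcal N):\min h>v\}$. Hahn–Banach separation and the Riesz representation theorem give a probability measure $\pi$ on $\mathcal N$ with $\int h\,d\pi\le v$ for all $h\in\mathcal C$. Put $\bar P=\int P_0\,d\pi(P_0)$.

Now let $Q$ be any finite mechanism, with base measure $\nu$. The vectors $Q(\cdot\mid x)$ lie in the compact convex set
$$V=\Big\{q:\ \nu\le q\le e^\varepsilon\nu,\ \textstyle\sum_zq(z)=1\Big\}.$$
Approximate $Q$ by continuous maps $(P+\bar P)$-almost everywhere, and project these maps onto $V$. This gives continuous mechanisms $Q_k$ with $Q_kP\to QP$, and $Q_kP_0\to QP_0$ for $\pi$-almost every $P_0$. By bounded convergence,
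$$\inf_{P_0\in\mathcal N}D(QP\|QP_0)\le\int D(QP\|QP_0)\,d\pi(P_0)\le v.$$
Theorem 1 now gives $K(P,\mathcal N)=v$.

For each number of outputs, the continuous mechanisms are separable in the uniform norm. By (9), the union of countable dense subsets is a suitable $\mathcal Q^\circ$.

On $[0,1]^d$, a continuous mechanism is uniformly continuous. Preceding it by stochastic rounding to a fine grid therefore changes it uniformly little. So it suffices to take a countable dense set of $\varepsilon$-LDP matrices for each grid and each number of outputs. ∎

**Part (a).** Apply (5) to the partition of halted transcripts by the index named, and use $K_{\mathcal Q}\le K$. Along any sequence on which $n/L$ is bounded, $\sqrt n/L\to0$. This gives the lower bound in (6). For $M=1$, the last sentence of Theorem 3 gives the bound at every $\alpha$.

For the upper bound, Theorem 1 supplies a sequence $\mathcal Q$ of finite mechanisms with $\max_aK_{\mathcal Q}(P,\mathcal N_a)=\max_aK(P,\mathcal N_a)$. Apply Proposition 2.

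**Part (b).** Let $\mathcal Q$ be the union of the families that Theorem 3 assigns to the given protocols at $\alpha=1/2,1/3,\dots$. It is countable and does not depend on $P$.

Suppose that $\limsup_{\alpha\to0}\mathbb E_PN_\alpha/L=R<\infty$. Dividing (5) by $L$ and letting $\alpha=1/k\to0$ gives $1\le R\max_aK_{\mathcal Q}(P,\mathcal N_a)$. By Proposition 2, Algorithm 1 with this $\mathcal Q$ satisfies $\limsup\mathbb E_PN'_\alpha/L\le R$.

**Part (c).** Apply Proposition 2 with $\mathcal Q^\circ$, and combine it with the lower bound in (a). ∎

### A.6 Proof of Theorem 5

**Part (a).** Take $\eta>0$ small enough that every $\mathcal N(c,w+\eta)$ is nonempty. Let $c_1,\dots,c_M$ be an $\eta$-net of $\Psi$. Partition the halted transcripts into sets $A_a$ on which $\rho(\hat c,c_a)\le\eta$.

Under any $P_0\in\mathcal N(c_a,w+\eta)$, the event $A_a$ implies $\rho(\psi(P_0),\hat c)>w$, so it has probability at most $\alpha$. If $n=\mathbb E_PN<\infty$, then (5) gives
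$$L-\log M\le nK^\star(P,w+\eta)+MC\sqrt n.$$
Let $\alpha\to0$ and then $\eta\to0$.

**Part (b).** Run Algorithm 1 with $\mathcal Q^\circ$ and the weak closures $\mathcal N_c=\overline{\mathcal N(c,w)}$, for $c\in\Psi$. The infimum in (3) over $\psi^{-1}(\psi(P))$ is at most its value at $P$. So Proposition 2(a) with $\mathcal H=\{P\}$ shows that (7) is a CS.

Suppose that the algorithm names $c$. If $\rho(y,c)>w$, then $\psi^{-1}(y)\subset\mathcal N_c$, and so $y\notin\bar C_N$. Thus $\bar C_N$ lies in the ball of radius $w$ around $c$.

Put $\bar K=\sup_cK(P,\mathcal N_c)$. By continuity of $\psi$, we have $\mathcal N_c\subset\mathcal N(c,w')$ for every $w'<w$. Hence
$$K^\star(P,w-)\le\bar K\le K^\star(P,w).\tag{14}$$

The left side is positive. Indeed, $\mathcal N(\psi(P),w/2)$ avoids a weak neighborhood of $P$, defined by finitely many continuous $[0,1]$-valued functions. Choose one of these functions uniformly at random, reveal the choice, and apply one-bit NPRR to it. By Pinsker's inequality, the divergence is bounded away from zero on $\mathcal N(\psi(P),w/2)$.

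Proposition 2(b) and Lemma 10 give $\limsup\mathbb E_PN/L\le1/\bar K$, which implies the stated bound. The last assertion holds because a monotone function has at most countably many discontinuities.

**Part (c).** The laws with mean $\mu$ form a convex set, so the stronger coverage statement follows from Proposition 2(a). By (14), it remains to prove that $K^\star(P,w+)\le\bar K$.

Choose $\eta_k\downarrow0$ and $c_k\in\Psi$ with $K(P,\mathcal N(c_k,w+\eta_k))\to K^\star(P,w+)$. Passing to a subsequence, assume that $c_k\to c$. Let $Y$ be the closure of $\{y\in[0,1]^d:\|y-c\|>w\}$, and fix $\delta\in(0,1)$.

For every $y\in[0,1]^d$, the set $(1-\delta)y+\delta[0,1]^d$ is a neighborhood of $y$ relative to the cube. Therefore the continuous function
$$y\mapsto\max_{x\in[0,1]^d}\|(1-\delta)y+\delta x-c\|$$
exceeds $w$ on $Y$. By compactness, it exceeds $w+\eta$ on $Y$ for some $\eta>0$.

Every $P_0\in\mathcal N_c$ has its mean in $Y$. Mixing $P_0$ with a suitable point mass of weight $\delta$ therefore gives a member of $\mathcal N(c,w+\eta)$. By (8),
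$$K(P,\mathcal N(c,w+\eta))\le K(P,\mathcal N_c)+2e^\varepsilon\delta.$$
For large $k$, we have $\mathcal N(c,w+\eta)\subset\mathcal N(c_k,w+\eta_k)$. Since $K$ decreases when the null grows, $K^\star(P,w+)\le\bar K+2e^\varepsilon\delta$. Let $\delta\to0$. ∎

## B Proofs of additional results

For $a,b\ge1$, Taylor's theorem gives $a\log(a/b)-a+b\le(a-b)^2/2$. In the notation of Appendix A.1, every mechanism therefore satisfies
$$D(QP\|QP_0)\le\frac{\theta^2}2\int\big(Pg(z,\cdot)-P_0g(z,\cdot)\big)^2\,d\nu(z).\tag{15}$$

### B.1 Proof of Proposition 6

**Part (a).** Every $P_0\in\mathcal N(0,w)$ has $\mathbb E_{P_0}\|X\|_\infty>w$. One-bit NPRR applied to $\|x\|_\infty$ gives the lower bound.

For the upper bound, fix a center $c$ and choose $x=\pm e_1$ with $x_1c_1\le0$. For $w'\in(w,1)$, the law $(1-w')\delta_0+w'\delta_x$ lies in $\mathcal N(c,w)$. On two inputs, every $\varepsilon$-LDP mechanism is a post-processing of binary randomized response [14]. By data processing, the divergence is at most $\mathrm{kl}(\frac{1-r}2,\frac{1-r}2+rw')$. Let $w'\downarrow w$.

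**Part (b).** Choose a coordinate $j$ uniformly, reveal it, and apply one-bit NPRR to $(1+x_j)/2$. Under any $P_0\in\mathcal N(0,w)$, the Bernoulli parameter for some coordinate differs from $1/2$ by more than $rw/2$. Pinsker's inequality gives the lower bound.

For the upper bound, fix $c$ and choose signs $\sigma_j$ with $\sigma_jc_j\le0$. For $w'\in(w,1)$, the law $P_j$ with $P$-density $1+\sigma_jw'x_j$ lies in $\mathcal N(c,w)$. Bessel's inequality gives
$$\sum_j\big(\mathbb E_P[g(z,X)X_j]\big)^2\le\mathrm{Var}_P\,g(z,X)\le\tfrac14.$$
By (15), $\sum_jD(QP\|QP_j)\le\theta^2w'^2/8$. Take the smallest term and let $w'\downarrow w$. ∎

### B.2 Proof of Proposition 7

**Step 1: The optimal rate.** The convex function $f(x)=(\|x-y/2\|_\infty-1/2)_+$ takes values in $[0,1]$ and vanishes $P_y$-almost surely. By Jensen's inequality, $P_0f\ge1/6$ for all $P_0\in\mathcal N(y/2,2/3)$. One-bit NPRR applied to $f$, together with Pinsker's inequality, gives $K^\star(P_y,2/3)\ge r^2/18$.

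**Step 2: A fixed mechanism.** Let $P_{y,j}$ be $P_y$ with coordinate $j$ set to $-y_j$. Let $y^j$ be $y$ with its $j$th sign flipped. Fix a mechanism and an output $z$, and put
$$a_{y,j}=\mathbb E_{P_y}[g(z,X)\mid X_j=y_j]-\mathbb E_{P_y}[g(z,X)\mid X_j=0].$$
Bessel's inequality gives $\sum_ja_{y,j}^2\le1$. Also,
$$P_{y,j}\,g(z,\cdot)-P_y\,g(z,\cdot)=a_{y^j,j}-\tfrac12a_{y,j}.$$
By Minkowski's inequality, the square of this difference averages to at most $9/(4d)$ over uniform $(y,j)$. By (15), $D(QP_y\|QP_{y,j})$ averages to at most $9\theta^2/(8d)$.

**Step 3: One-stage protocols.** Assume that $\bar n=\max_y\mathbb E_{P_y}N$ is finite, and put $n=\lfloor4\bar n\rfloor$. Consider the event that the protocol halts within $n$ users and its ball contains $y/2$. Under $P_y$, Markov's inequality shows that it has probability at least $3/4-\alpha\ge1/2$. Under $P_{y,j}$, it has probability at most $\alpha$, because the two means are at distance $3/2>2w$.

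Generate all of the first $n$ messages, whether or not the protocol has halted. By data processing, the divergence between the two joint laws of these messages and the public randomness is at least $L/2-\log2$. Given the public randomness, the messages are independent. Step 2 therefore yields
$$\frac{9\theta^2n}{8d}\ge\frac12\log\frac1{4\alpha}.$$
The claim follows from $\bar n\ge n/4$. ∎

### B.3 Proof of Corollary 8

**1 implies 2.** For integers $s,k\ge1$, run $k$ independent copies of the test on disjoint users, cutting each off after $s$ messages. This protocol always halts and has $N\le sk$. Let $\mathcal Q$ be the union over $(s,k)$ of the families given by Theorem 3.

For $P\in\mathcal P_1$, choose $s$ and $\gamma>\alpha$ such that one copy rejects within $s$ messages with probability greater than $\gamma$. Let $A$ be the event that at least $\gamma k$ copies reject. Then $\mathbb P_P(A)\to1$ as $k\to\infty$, while Hoeffding's inequality gives $\mathbb P_{P_0}(A)\le e^{-2k(\gamma-\alpha)^2}$ on $\mathcal N$. Dividing (4) by $k$ and letting $k\to\infty$ gives
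$$K_{\mathcal Q}(P,\mathcal N)\ge2(\gamma-\alpha)^2/s>0.$$

By (8), some $Q\in\mathcal Q$ has $\inf_{P_0\in\mathcal N}\|QP-QP_0\|_1>0$. Each function $Q(z\mid\cdot)$ is a uniform limit of linear combinations of indicators of its superlevel sets at rational levels. These sets, over all $Q\in\mathcal Q$ and all outputs $z$, form the required countable collection.

**2 implies 3.** Let $Q_k$ reveal a uniform index $j\le k$ and apply one-bit NPRR to $\mathbf 1_{B_j}$. By Pinsker's inequality, $K_{\mathcal Q}(P,\mathcal N)>0$ on $\mathcal P_1$ for $\mathcal Q=\{Q_1,Q_2,\dots\}$. Apply Proposition 2.

**3 implies 1.** Finite expected cost implies power one. ∎

### B.4 Proof of Corollary 9

Write $K=K(P,\mathcal N)$ and fix $\delta>0$. Halt the protocol after $n$ users, and let
$$A_n=\Big\{\max_{t\le n}\log E_t\ge n(K+\delta)\Big\},\qquad p_n=\mathbb P_P(A_n).$$
By Ville's inequality, $A_n$ has probability at most $e^{-n(K+\delta)}$ on $\mathcal N$. Theorem 3 gives $p_n\log p_n+p_nn\delta\le C\sqrt n$, and hence $p_n\le(C\sqrt n+1)/(\delta n)$.

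These probabilities are summable along $n=\lceil(1+\delta)^k\rceil$. The Borel–Cantelli lemma gives $\limsup_tt^{-1}\log E_t\le(1+\delta)(K+\delta)$ almost surely. Let $\delta\downarrow0$ along a sequence.

For the second claim, Theorem 1 gives a mechanism $Q$ with $k<\infty$ outputs and $\inf_{P_0\in\mathcal N}D(QP\|QP_0)\ge K-\delta$. Let $\hat p_t$ be the empirical law of its first $t$ outputs. For $t\ge1$, set
$$E_t=(t+1)^{-(k+1)}\exp\Big(t\inf_{P_0\in\mathcal N}D(\hat p_t\|QP_0)\Big).$$
Under $P_0\in\mathcal N$, this is bounded by the martingale
$$\sum_{s\ge1}(s+1)^{-(k+1)}\sum_p\ \prod_{i\le t}\frac{p(Z_i)}{(QP_0)(Z_i)},$$
where $p$ ranges over the empirical laws of $s$ outputs. To see this, keep only the term with $s=t$ and $p=\hat p_t$. The initial value of the martingale is at most one, so $E_t$ is an e-process. The strong law of large numbers and the continuity shown in Appendix A.3 give
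$$t^{-1}\log E_t\to\inf_{P_0\in\mathcal N}D(QP\|QP_0)\ge K-\delta$$
almost surely under $P$. ∎
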